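\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{subproof}[1]{\par\smallskip\noindent\textit{#1.}\ }{\par}

\newcommand{\CC}{\mathsf{CC}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Capacity of Coupon Collector Channels\\with Uniform Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Coupon Collector Channel, a model of combinatorial motif-based DNA storage, a set of $k$ out of $n$ motifs is observed through $R$ random reads, each of which is replaced by a uniformly random motif with probability $\rho$. Sokolovskii \textit{et al.} found the capacity for $\rho=0$ and asked how to compute or efficiently estimate it for $\rho>0$. We give an exact formula with $e^{O(\sqrt R)}$ terms for any library size. Our main result is a pair of single-letter bounds, built from two sums of $R+1$ terms, that are less than one bit apart for all $n$, $k$, $R$ and $\rho$. One further term reduces the error to $O(V^{-1/2})$, uniformly in all parameters, where $V$ is an explicit variance that grows linearly with $n$ when $k/n$ and $R/n$ are fixed. We also show that, after an offline code design, rates within any fixed gap of capacity can be decoded with $O(R+n^2+n\log B)$ arithmetic operations per symbol at block length $B$, and that $B$ polynomial in $n$ suffices.
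\end{abstract}

\section{Introduction}
\label{sec:intro}

Writing is the expensive step in storing data in deoxyribonucleic acid (DNA). One way to make it cheaper is to assemble strands from a library of $n$ ready-made \textit{motifs}, and to let each synthesis cycle carry a set of $k$ of them, called a \textit{combinatorial symbol}~\cite{yan,preuss1}. A cycle can then hold a number of bits that is linear in $n$. A read, however, shows only one random motif of the symbol, and occasionally a motif that does not belong to it. How much information survives $R$ such reads is the basic question about this form of storage.

Preuss \textit{et al.}~\cite{preuss1,preuss2} relate reading to the Coupon Collector's Problem and analyse the coverage needed to recover whole symbols. Codes for worst-case losses of motifs are studied in~\cite{sabary,ye}. The work closest to ours is that of Sokolovskii \textit{et al.}~\cite{sok}, who introduce the Coupon Collector Channel $\CC(n,k,R,\rho)$ with interference rate $\rho$. Their main theorem gives its capacity at $\rho=0$:
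\begin{equation}
\label{eq:old}
\ln\binom nk-k^{-R}\sum_{\ell=1}^{\min\{k,R\}}\binom k\ell\genfrac{\{}{\}}{0pt}{}{R}{\ell}\,\ell!\,\ln\binom{n-\ell}{k-\ell}\quad\text{nats},
\end{equation}
where the braces denote Stirling numbers of the second kind. Still for $\rho=0$, Gorle and Weissman~\cite{gorle} allow a Poisson number of reads and find the exact loss of an arbitrary input distribution. For $k=1$ the channel is a multi-draw $n$-ary symmetric channel, whose capacity is computed by Singhvi \textit{et al.}~\cite{singhvi}. We remark that~\cite{gerzon1,gerzon2} give asymptotic capacity bounds for a related sampling model, in which the encoder chooses the concentrations of the molecules.

The treatment in~\cite{sok} leaves two problems open. First, the experimental data analysed there have $\rho=0.078$, to which~\eqref{eq:old} does not apply. The capacity is instead estimated by a simulation that visits all $\binom nk$ symbols for every sample, and the authors ask for an exact computation or a more efficient estimate. Second, their decoders also keep track of exponentially many symbols. Splitting the library avoids this, but costs about $23\%$ of the maximum information density in their example, and they ask whether this loss can be reduced.

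In this work, we answer both questions for the uniform interference model of~\cite{sok}. We first extend~\eqref{eq:old} to an exact formula for all $\rho$ (Section~\ref{sse:exact}). Its length is bounded independently of the library, but is not polynomial in $R$. Our main result, Theorem~\ref{thm:bit}, confines the capacity to an interval shorter than one bit, for all parameters, using only the statistics of a single motif (Section~\ref{sse:bit}). Theorem~\ref{thm:fine} locates the capacity within that interval, up to an error that vanishes as an explicit variance grows, and shows that both endpoints are asymptotically sharp (Section~\ref{sse:fine}). Section~\ref{sec:codes} combines known coding tools to reach capacity with a number of arithmetic operations that is polynomial in the library size. Section~\ref{sec:results} gives numerical examples.

\section{Coupon Collector Channels}
\label{sec:channel}

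Throughout, $1\le k<n$ and $R\ge1$ are integers and $\rho\in[0,1]$. Information is measured in nats unless we say otherwise, $0\ln0=0$, $0^0=1$, and all constants in $O(\cdot)$ are absolute. We identify a symbol with its indicator vector, so the input alphabet $\cX$ consists of the $M=\binom nk$ vectors in $\{0,1\}^n$ of weight $k$. On input $\bx$, the channel $\CC(n,k,R,\rho)$ returns $R$ independent reads. Each read equals motif $i$ with probability
\[
a=\frac\rho n+\frac{1-\rho}k\quad\text{if }x_i=1,\qquad\qquad b=\frac\rho n\quad\text{if }x_i=0 .
\]
We write $\cC$ for the capacity, $X$ for the input, $Y$ for the sequence of reads, and $N_i$ for the number of reads equal to $i$. The vector $N=(N_1,\dots,N_n)$ is a sufficient statistic for $X$, and is multinomial given $X$.

Let $P_Y^*$ be the output distribution for a uniform input. Permutations of the library preserve the channel and $P_Y^*$, and act transitively on $\cX$. Hence $D(P_{Y|X=\bx}\|P_Y^*)$ does not depend on $\bx$. For any input distribution, $I(X;Y)$ equals this constant minus $D(P_Y\|P^*_Y)$. The constant is therefore $\cC$, so that
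\begin{equation}
\label{eq:sym}
I(X;Y)=\cC-D(P_Y\|P_Y^*)\,.
\end{equation}
In particular the uniform input is optimal, as noted in~\cite{sok}, and we use it in the rest of this section.

\subsection{Capacity of the $\CC(n,k,R,\rho)$ Channel}
\label{sse:exact}

The \textit{profile} of an output is $\bh=(h_0,\dots,h_R)$, where $h_j$ is the number of motifs read exactly $j$ times. Thus $\sum_jh_j=n$ and $\sum_jjh_j=R$. We write $[t^k]$ for the coefficient of $t^k$.

\begin{theorem}
\label{thm:exact}
The capacity of $\CC(n,k,R,\rho)$ is
\begin{equation}
\label{eq:exact}
\cC=R\big(ka\ln a+(n-k)b\ln b\big)-\sum_{\bh}\frac{n!\,R!}{\prod_jh_j!\,(j!)^{h_j}}\,P_\bh\ln P_\bh\,,
\qquad P_\bh=\frac1M\,[t^k]\prod_{j=0}^R(b^j+a^jt)^{h_j},
\end{equation}
where the sum runs over all profiles. It has at most $e^{\pi\sqrt{2R/3}}$ terms, and each $P_\bh$ can be computed in $O(R+nk)$ arithmetic operations.
\end{theorem}

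\begin{proof}
The first term is $-H(Y|X)$. For an output $\by$ with counts $N_1,\dots,N_n$, define $A_i(l)=[t^l]\prod_{j\ge i}(b^{N_j}+a^{N_j}t)$. These numbers satisfy the usual recursion for elementary symmetric polynomials,
\begin{equation}
\label{eq:table}
A_i(l)=b^{N_i}A_{i+1}(l)+a^{N_i}A_{i+1}(l-1)\,,
\end{equation}
so all those with $l\le k$ are found in $O(R+nk)$ operations. Expanding the product gives $A_1(k)=\sum_\bx\PP(\by|\bx)$. Hence every output with profile $\bh$ has probability $P_\bh$. There are $n!/\prod_jh_j!$ count vectors with this profile, and $R!/\prod_j(j!)^{h_j}$ outputs for each of them. The remainder of~\eqref{eq:exact} is thus $H(Y)$. Finally, distinct profiles give distinct partitions of $R$, and there are at most $e^{\pi\sqrt{2R/3}}$ of these~\cite[Theorem 14.5]{apostol}.
\end{proof}

For $\rho=0$ and $\ell=n-h_0$ we get $P_\bh=k^{-R}\binom{n-\ell}{k-\ell}/M$, and grouping the terms by $\ell$ gives~\eqref{eq:old}. With interference, the multiplicities of the reads matter and this grouping is no longer available.

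\subsection{Single-Letter Bounds Within One Bit}
\label{sse:bit}

For $0\le j\le R$, let
\[
u_j=k\binom Rja^j(1-a)^{R-j},\qquad w_j=(n-k)\binom Rjb^j(1-b)^{R-j},\qquad q_j=\frac{u_j}{u_j+w_j}\,,
\]
with $q_j=1$ if $u_j+w_j=0$. Here $u_j$ and $w_j$ are the expected numbers of motifs, inside and outside the symbol, that are read $j$ times, and $q_j=\PP(X_i=1|N_i=j)$. Put $v_j=q_j(1-q_j)$ and
\begin{equation}
\label{eq:GV}
G=-\sum_{j=0}^R\big(u_j\ln q_j+w_j\ln(1-q_j)\big)\,,\qquad V=\sum_{j=0}^R(u_j+w_j)\,v_j\,.
\end{equation}
In other words, $G=nH(X_1|N_1)$ and $V=n\,\E\Var(X_1|N_1)$. Let $I_0(x)=\frac1{2\pi}\int_{-\pi}^\pi e^{x\cos y}\,dy$ be the modified Bessel function.

\begin{theorem}
\label{thm:bit}
For all $n,k,R,\rho$, the capacity of $\CC(n,k,R,\rho)$ is
\begin{equation}
\label{eq:main}
\cC=\ln\binom nk-G+\Delta\,,\qquad\text{with}\quad\Delta_-(V)\le\Delta\le\Delta_+(V)\,,
\end{equation}
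where
\[
\Delta_-(V)=V-\ln I_0(V)\,,\qquad\Delta_+(V)=\inf_{t>0}\Big\{tV+\ln\sum_{j\in\mathbb Z}e^{-tj^2}\Big\}\,.
\]
The gap $\Delta_+(V)-\Delta_-(V)$ is less than $\ln2$, that is, one bit, for every $V\ge0$. This remains true if the infimum is replaced by the value at $t=\min\{2,1/(2V)\}$. The gap tends to $0$ as $V\to0$ and to $1/2$ as $V\to\infty$.
\end{theorem}

The motifs are coupled by two constraints, $\sum_iX_i=k$ and $\sum_iN_i=R$. We control their effect with correlation inequalities, which we collect before giving the proof.

A function on a product of subsets of $\mathbb R$ is \textit{supermodular} if its increment in any one coordinate is non-decreasing in every other coordinate. The property is preserved if we substitute non-decreasing functions in all coordinates, or non-increasing functions in all coordinates. A random vector is \textit{negatively associated} if non-decreasing functions of disjoint sets of its coordinates have non-positive covariance. Multinomial vectors and uniform permutations of a fixed vector are negatively associated~\cite{joag}. The first lemma is due to Christofides and Vaggelatou~\cite{christofides}.

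\begin{lemma}
\label{lem:na}
Let $Z\in\{0,\dots,R\}^n$ be negatively associated, and let $Z^*$ have independent coordinates with the same marginals. Then $\E f(Z)\le\E f(Z^*)$ for every supermodular $f$ on $\{0,\dots,R\}^n$.
\end{lemma}

\begin{proof}
Write $f(z)=f(0,z_2,\dots,z_n)+\sum_{j\ge1}\mathbf 1\{z_1\ge j\}\,d_j(z_2,\dots,z_n)$. The increments $d_j$ are non-decreasing, so replacing $Z_1$ by an independent copy cannot decrease the expectation. Condition on this copy and repeat with $(Z_2,\dots,Z_n)$.
\end{proof}

The key to the upper bound is to apply this lemma to the following functions. For $\bs\in(-1,1)^n$, let $\xi_1,\dots,\xi_n$ be independent random roundings of its coordinates, so that $\xi_i\in\{\lfloor s_i\rfloor,\lfloor s_i\rfloor+1\}$ and $\E\xi_i=s_i$. Define
\[
F(\bs)=\Pr\Big(\sum_i\xi_i=0\Big),\qquad F_\le(\bs)=\Pr\Big(\sum_i\xi_i\le0\Big),\qquad F_\ge(\bs)=\Pr\Big(\sum_i\xi_i\ge0\Big).
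\]
These functions are continuous, and they are positive because $\Pr(\xi_i=0)=1-|s_i|$.

\begin{lemma}
\label{lem:round}
The functions $-\ln F$, $-\ln F_\le$, $-\ln F_\ge$, $(\ln F_\le)^2$ and $(\ln F_\ge)^2$ are supermodular on $(-1,1)^n$.
\end{lemma}

\begin{proof}
Fix all coordinates except two, and let $\Xi$ be the sum of the roundings of the fixed ones. It is a shifted sum of independent Bernoulli variables. Its mass function is therefore log-concave, and so are its two sequences of tail probabilities. Consider one of the four quadrants determined by the signs of the two free coordinates, and let $\alpha,\beta\in[0,1]$ be their offsets from its lower left corner. On this quadrant, each of $F,F_\le,F_\ge$ has the form
\[
f=p_0(1-\alpha)(1-\beta)+p_1\big(\alpha(1-\beta)+\beta(1-\alpha)\big)+p_2\,\alpha\beta\,,
\]
where $p_0,p_1,p_2$ are consecutive terms of one of the three log-concave sequences. Hence
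\[
\frac{\partial^2(-\ln f)}{\partial\alpha\,\partial\beta}=\frac{p_1^2-p_0p_2}{f^2}\ge0\,.
\]
Any rectangle can be cut along the axes into rectangles that lie in single quadrants, which proves the first three claims.

For the squares, note that $-\ln F_\le$ is non-negative and non-decreasing in each coordinate. Its values at the corners of a rectangle satisfy $g_{11}-g_{01}\ge g_{10}-g_{00}\ge0$ and $g_{11}+g_{01}\ge g_{10}+g_{00}\ge0$. Multiplying gives $g_{11}^2-g_{01}^2\ge g_{10}^2-g_{00}^2$. The last claim follows from $F_\ge(\bs)=F_\le(-\bs)$.
\end{proof}

The lower bound needs an inequality for functions that are not monotone. The next lemma is a multinomial version of the Brascamp--Lieb inequalities known for random permutations~\cite{carlen} and multivariate hypergeometric distributions~\cite{barthe}. We include a direct proof.

\begin{lemma}
\label{lem:bl}
If $N$ is a multinomial vector and $f_1,\dots,f_n\ge0$, then $\E\prod_if_i(N_i)\le\prod_i\big(\E f_i(N_i)^2\big)^{1/2}$.
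\end{lemma}

\begin{proof}
Let $\pi_1,\dots,\pi_n$ be the cell probabilities, and consider first a single trial. By homogeneity and continuity we may take $f_i(0)=1$. Put $y_i=f_i(1)$. The matrix with entries $\delta_{ij}+(y_i-1)\sqrt{\pi_i\pi_j}$ is a rank-one perturbation of the identity and has determinant $\sum_i\pi_iy_i$. Its $i$-th row has squared norm $1-\pi_i+\pi_iy_i^2$. The claim is thus Hadamard's determinant inequality.

For several trials, condition on the counts $N'$ of all trials but the last. The single-trial case bounds the conditional expectation by $\prod_ig_i(N_i')$, where $g_i(j)^2=(1-\pi_i)f_i(j)^2+\pi_if_i(j+1)^2$. Since $\E g_i(N_i')^2=\E f_i(N_i)^2$, induction completes the proof.
\end{proof}

We now fix the notation for the two main proofs. The quantities $\cC$, $G$ and $V$ are continuous in $\rho$. It is therefore enough to bound $\Delta$ for $\rho>0$, with $t$ fixed in the upper bound. In this case
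\begin{equation}
\label{eq:odds}
\frac{q_j}{1-q_j}=\frac{u_0}{w_0}\,(\theta e^\eta)^j,\qquad\text{where}\quad\theta=\frac ab\ge1,\quad e^\eta=\frac{1-b}{1-a}\ge1\,,
\end{equation}
so $q_j$ lies in $(0,1)$ and is non-decreasing in $j$. We use three laws for $(X,N)$:
\begin{itemize}
\item $\PP$ is the law given by the channel.
\item Under $\PP'$, $X$ is uniform on $\cX$. Given $X$, the $N_i$ are independent, with law $\mathrm{Bin}(R,a)$ if $X_i=1$ and $\mathrm{Bin}(R,b)$ otherwise.
\item Under $\PP''$, the counts are generated as under $\PP'$, but the $X_i$ are independent with mean $k/n$.
\end{itemize}
Each pair $(X_i,N_i)$ has the same distribution under all three. Primes on $\E$ and $H$ indicate the law. We put $\bq=(q_{N_1},\dots,q_{N_n})$ and, from now on, $\bs=\bq-X$.

\begin{lemma}
\label{lem:compare}
For every supermodular $f$ on $(-1,1)^n$, we have $\E f(\bs)\le\E'f(\bs)\le\E''f(\bs)$.
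\end{lemma}

\begin{proof}
Given $X$, each $s_i$ is non-decreasing in $N_i$, and Lemma~\ref{lem:na} applied to $N$ gives the first inequality. For the second, draw $N_i^0\sim\mathrm{Bin}(R,b)$ and $N_i^1\sim\mathrm{Bin}(R,a)$ independently of each other and of $X$, and set $N_i=N_i^{X_i}$. Given these $2n$ variables, $s_i$ is a decreasing function of $X_i$, because it is positive at $X_i=0$ and negative at $X_i=1$. Thus $f(\bs)$ is supermodular in $X$, and we apply Lemma~\ref{lem:na} to $X$.
\end{proof}

For $\br\in(0,1)^n$, let $S_\br$ be a sum of independent Bernoulli variables with means $r_i$. Rounding $r_i-x_i$ amounts to subtracting $x_i$ from the $i$-th of them, so
\begin{equation}
\label{eq:FS}
F(\br-\bx)=\Pr\Big(S_\br=\sum_ix_i\Big)\qquad\text{for all }\bx\in\{0,1\}^n,
\end{equation}
and similarly for $F_\le$ and $F_\ge$. Conditioning the Bernoulli variables on $S_\br=k$ gives the distribution
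\begin{equation}
\label{eq:Q}
Q_\br(\bx)=\frac{\prod_ir_i^{x_i}(1-r_i)^{1-x_i}}{F(\br-\bx)}\,,\qquad\bx\in\cX .
\end{equation}
Under $\PP'$, the posterior of $X$ is $Q_\bq$. Under $\PP$, it is proportional to $\theta^{\sum_ix_iN_i}$, so it equals $Q_{\tilde\bq}$ with $\tilde q_i=\theta^{N_i}/(1+\theta^{N_i})$. Finally, let $\varphi=-\ln F(\bs)$. By~\eqref{eq:GV} and~\eqref{eq:Q},
\begin{equation}
\label{eq:cross}
\E[-\ln Q_\bq(X)]=G-\E\varphi\,,\qquad H'(X|N)=G-\E'\varphi\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
Since $\cC=\ln M-H(X|N)$, we have $\Delta=G-H(X|N)$. We bound this quantity from each side and then estimate the gap.

\begin{subproof}{Lower bound}
By~\eqref{eq:cross},
\begin{equation}
\label{eq:split}
\Delta=\E\varphi+\delta\,,\qquad\text{where}\quad\delta=\E\,D(Q_{\tilde\bq}\|Q_\bq)\ge0\,.
\end{equation}
Jensen's inequality gives $\Delta\ge-\ln\E F(\bs)$. As in~\cite{baillon}, Fourier inversion of~\eqref{eq:FS} gives
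\[
F(\bs)\le\frac1{2\pi}\int_{-\pi}^\pi\prod_i\big(1-2v_{N_i}(1-\cos y)\big)^{1/2}dy\,.
\]
Condition on $X$ and apply Lemma~\ref{lem:bl}. Since $\sum_i\E[v_{N_i}|X]=V$, the expectation of the integrand is at most
\[
\prod_i\big(1-2\,\E[v_{N_i}|X](1-\cos y)\big)^{1/2}\le e^{-V(1-\cos y)}.
\]
Hence $\E F(\bs)\le e^{-V}I_0(V)$, and $\Delta\ge\Delta_-(V)$.
\end{subproof}

\begin{subproof}{Upper bound}
Fix $\bx\in\cX$ and regard $\ln Q_{\tilde\bq}(\bx)$ as a function of $N\in\{0,\dots,R\}^n$. By~\eqref{eq:Q}, it is $-\ln F(\tilde\bq-\bx)$ plus functions of single coordinates, so it is supermodular by Lemma~\ref{lem:round}. Lemma~\ref{lem:na} and then Gibbs' inequality yield
\[
H(X|N)=\E[-\ln Q_{\tilde\bq}(X)]\ge\E'[-\ln Q_{\tilde\bq}(X)]\ge H'(X|N)\,.
\]
With~\eqref{eq:cross} and Lemmas~\ref{lem:round} and~\ref{lem:compare}, this gives $\Delta\le\E'\varphi\le\E''\varphi$.

Let $K=\sum_iX_i$. Under $\PP''$ and given $N$, it has the law of $S_\bq$. Therefore $\E''\varphi=H''(K|N)$ by~\eqref{eq:FS}, and the conditional variance of $K$ has mean $V$. For an integer-valued variable with mean $\mu$ and variance $\sigma^2$, Gibbs' inequality bounds the entropy by $t\sigma^2+\ln\sum_je^{-t(j-\mu)^2}$. By Poisson summation,
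\begin{equation}
\label{eq:theta}
\sum_{j\in\mathbb Z}e^{-t(j-\mu)^2}=\sqrt{\frac\pi t}\,\Big(1+2\sum_{l\ge1}e^{-\pi^2l^2/t}\cos2\pi l\mu\Big),
\end{equation}
which is largest at $\mu=0$. Averaging over $N$ gives $\Delta\le tV+\ln\sum_je^{-tj^2}$ for every $t>0$.
\end{subproof}

\begin{subproof}{Size of the gap}
For $V\le1/4$, take $t=2$. Since $\sum_je^{-2j^2}<1.272$,
\[
e^{\Delta_+-\Delta_-}\le1.272\,e^{1/4}I_0(1/4)<1.7\,.
\]
For $V>1/4$, take $t=1/(2V)$. The bracket in~\eqref{eq:theta} is then below $1.015$. Also, $\max_{x>0}\sqrt x\,e^{-x}I_0(x)=0.4688\ldots$ by~\cite[Theorem 1]{baillon}. Hence
\[
e^{\Delta_+-\Delta_-}\le1.015\,\sqrt{2\pi e}\cdot0.469<1.97\,.
\]
As $V\to0$, both bounds tend to $0$, as we see by taking $t=V^{-1/2}$. As $V\to\infty$, we have $\Delta_-=\frac12\ln(2\pi V)+o(1)$ because $I_0(V)\sim e^V/\sqrt{2\pi V}$. Moreover, $\Delta_+=\frac12\ln(2\pi eV)+o(1)$, because at $\mu=0$ the bracket in~\eqref{eq:theta} is at least $1$ for all $t$ and tends to $1$ for $t=1/(2V)$.
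\end{subproof}

\smallskip
The three parts together prove the theorem.
\end{proof}

\subsection{A Formula with Vanishing Error}
\label{sse:fine}

For large $V$, the position of $\Delta$ between its two bounds is governed by one more quantity,
\[
W=\Var\Big(\sum_iq_{N_i}\Big),
\]
taken under the channel law. The sum has mean $\sum_ju_j=k$, so
\[
W=\sum_ju_jq_j+k(k-1)\,\Gamma(a,a)+2k(n-k)\,\Gamma(a,b)+(n-k)(n-k-1)\,\Gamma(b,b)-k^2,
\]
where
\[
\Gamma(x,y)=\sum_{i+j\le R}\frac{R!}{i!\,j!\,(R-i-j)!}\,x^iy^j(1-x-y)^{R-i-j}q_iq_j\,.
\]
Thus $W$ is continuous in $\rho$ and takes $O(R^2)$ arithmetic operations, whatever the size of the library.

\begin{theorem}
\label{thm:fine}
For all $n,k,R,\rho$ with $V>0$, we have $0\le W\le V$ and
\begin{equation}
\label{eq:fine}
\cC=\ln\binom nk-G+\frac12\ln(2\pi V)+\frac W{2V}+O\Big(\frac1{\sqrt V}\Big),
\end{equation}
with an absolute implied constant.
\end{theorem}

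If $k/n$ and $R/n$ are fixed, the term $j=0$ in~\eqref{eq:GV} alone is of order $n$. The error in~\eqref{eq:fine} then decays at least as fast as $n^{-1/2}$.

The proof uses two lemmas. The first is a standard saddle-point form of the local limit theorem, which we prove in order to have absolute constants.

\begin{lemma}
\label{lem:local}
Let $S$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$ larger than a suitable absolute constant. If the integer $k$ satisfies $|k-\mu|\le\sigma^2/2$, then with $z=(k-\mu)/\sigma$,
\[
-\ln\Pr(S=k)=\frac12\ln(2\pi\sigma^2)+\frac{z^2}2+O\Big(\frac{1+|z|^3}\sigma\Big).
\]
\end{lemma}

\begin{proof}
The function $\Lambda(t)=\ln\E e^{tS}$ satisfies $|\Lambda'''|\le\Lambda''$, since this holds for each summand. Thus $e^{-|t|}\le\Lambda''(t)/\sigma^2\le e^{|t|}$. As $1-1/e>1/2$, there is a $t\in[-1,1]$ with $\Lambda'(t)=k$, and $|t|\le e|z|/\sigma$. Taylor's theorem gives $z-\sigma t=O(\sigma t^2)$ and
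\[
tk-\Lambda(t)=\frac{z^2}2-\frac{(z-\sigma t)^2}2+O(\sigma^2|t|^3)=\frac{z^2}2+O\Big(\frac{|z|^3}\sigma\Big).
\]
The tilted law $p(j)=e^{tj-\Lambda(t)}\Pr(S=j)$ is that of a Bernoulli sum with mean $k$ and variance $\tau^2=\Lambda''(t)$, and $\ln\tau=\ln\sigma+O(|z|/\sigma)$. Its centred characteristic function $\hat p$ satisfies $|\hat p(y)|\le e^{-\tau^2(1-\cos y)}\le e^{-2\tau^2y^2/\pi^2}$ on $[-\pi,\pi]$. For $|y|\le1/2$, expanding the logarithm of each factor gives $\hat p(y)=\exp(-\tau^2y^2/2+O(\tau^2|y|^3))$. On this range, the inequality $|e^\alpha-e^\beta|\le|\alpha-\beta|\max\{|e^\alpha|,|e^\beta|\}$ shows that
\[
\big|\hat p(y)-e^{-\tau^2y^2/2}\big|=O\big(\tau^2|y|^3e^{-2\tau^2y^2/\pi^2}\big).
\]
Fourier inversion now gives $p(k)=(2\pi\tau^2)^{-1/2}(1+O(1/\tau))$. Substituting into $-\ln\Pr(S=k)=tk-\Lambda(t)-\ln p(k)$ proves the lemma.
\end{proof}

The second lemma shows that the two posteriors in~\eqref{eq:split} are close, however sparse the symbols or weak the interference.

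\begin{lemma}
\label{lem:mismatch}
If $\rho>0$ and $V\ge2$, then $\delta=O(1/V)$.
\end{lemma}

\begin{proof}
We have $V\le\sum_ju_j=k$, so $a\le1/k\le1/2$ and $\lambda=\ln(k/V)\ge0$. Let $T=\sum_iX_iN_i$, which has law $\mathrm{Bin}(R,ka)$. By~\eqref{eq:odds}, $Q_\bq(X)=Q_{\tilde\bq}(X)\,e^{\eta T}/\E[e^{\eta T}|N]$. Jensen's inequality gives
\begin{equation}
\label{eq:delta}
\delta\le\ln\E e^{\eta T}-\eta\,\E T\le Rka\,(e^\eta-1-\eta)\le\frac{Rka}2(e^\eta-1)^2\le2Rka\,(a-b)^2,
\end{equation}
where the last step uses $e^\eta-1=(a-b)/(1-a)$.

Next we bound $R$ in terms of $V$. For $y\in(0,1)$, let $\psi(y)=(1-y)a+yb-a^{1-y}b^y$. We sum the inequality $(u_j+w_j)v_j\le\min\{u_j,w_j\}\le u_j^{1-y}w_j^y$ over $j$ and use the inequality of arithmetic and geometric means:
\[
V\le k\,(n/k)^y\big(a^{1-y}b^y+(1-a)^{1-y}(1-b)^y\big)^R\le k\,(n/k)^y\big(1-\psi(y)\big)^R.
\]
Consequently,
\begin{equation}
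\label{eq:Rbound}
R\,\psi(y)\le\lambda+y\ln(n/k)\,.
\end{equation}

If $\theta\le e^2$, take $y=1/2$. Then $\psi(y)=(\sqrt a-\sqrt b)^2/2\ge(a-b)^2/(8a)$, and $a\le e^2/n$. By~\eqref{eq:delta} and~\eqref{eq:Rbound},
\[
\delta\le16ka^2R\,\psi(y)\le\frac{16e^4}k\Big(\frac kn\Big)^2\Big(\lambda+\frac12\ln\frac nk\Big)=O\Big(\frac{1+\lambda}k\Big).
\]

If $\theta>e^2$, take $y=1/\ln\theta$. Then $\psi(y)\ge a(1/2-1/e)\ge a/8$. Put $\gamma=1-\rho=k(a-b)>0$. Since $b\le1/n$, we have $\theta\ge\gamma n/k$, and so $y\ln(n/k)\le1+\ln(1/\gamma)$. Therefore
\[
\delta\le\frac{2Ra\gamma^2}k\le\frac{16\gamma^2}k\Big(\lambda+1+\ln\frac1\gamma\Big)=O\Big(\frac{1+\lambda}k\Big).
\]
In both cases we conclude with $(1+\lambda)/k\le e^\lambda/k=1/V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fine}]
By continuity we may assume $\rho>0$. Let $\mu=\sum_iq_{N_i}$ and $\sigma^2=\sum_iv_{N_i}$ be the mean and variance of $S_\bq$ given $N$, and set
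\[
Z=\frac{\mu-k}{\sqrt V}\,,\qquad\zeta=\frac{\sigma^2}V-1\,,\qquad J=\varphi-\frac12\ln(2\pi V)-\frac{Z^2}2\,.
\]
We first bound the moments of $Z$ and $\zeta$, and then estimate $J$ separately on typical and atypical outputs.

\begin{subproof}{Moments}
Under $\PP$ we have $\mu-k=\sum_is_i$, and every convex function of this sum is supermodular in $\bs$. Under $\PP''$ the $s_i$ are independent and centred, $|s_i|\le1$, and their variances add up to $V$. Lemma~\ref{lem:compare} gives
\[
W=\E(\mu-k)^2\le V\,,\qquad\E(\mu-k)^4\le3V^2+V\,.
\]
If $V$ is below any given absolute constant, \eqref{eq:fine} follows from $W\le V$ and Theorem~\ref{thm:bit}. We thus assume that $V$ is large, and in particular $\E Z^4\le4$. Since $\E Z^2=W/V$, by~\eqref{eq:split} and Lemma~\ref{lem:mismatch} it suffices to show $\E|J|=O(V^{-1/2})$.

Condition on $X$ and apply Lemma~\ref{lem:bl} to $f_i(j)=\exp\big(t(v_j-\E[v_{N_i}|X])\big)$. Comparing the terms of order $t^2$ as $t\to0$ gives $\Var(\sigma^2|X)\le2\sum_i\Var(v_{N_i}|X)$. The right-hand side is at most $V/2$, because $v_j^2\le v_j/4$. Since $\E[\sigma^2|X]=V$, we get $\E\zeta^2\le1/(2V)$. By Chebyshev's inequality, the event
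\[
\mathcal E=\big\{|\zeta|\le1/2,\ |\mu-k|\le V/4\big\}
\]
has $\PP(\mathcal E^c)\le18/V$.
\end{subproof}

\begin{subproof}{Typical outputs}
On $\mathcal E$, Lemma~\ref{lem:local} applies to $S_\bq$, with $z^2=Z^2/(1+\zeta)$. It gives
\[
|J|=O\Big(|\zeta|(1+Z^2)+\frac{1+|Z|^3}{\sqrt V}\Big).
\]
The moment bounds and the Cauchy--Schwarz inequality yield $\E[|J|\mathbf 1_{\mathcal E}]=O(V^{-1/2})$.
\end{subproof}

\begin{subproof}{Atypical outputs}
Fix $N$, and let $p_*$ be the largest point mass of $S_\bq$. By log-concavity, the ratio $\Pr(S_\bq\ge j)/\Pr(S_\bq=j)$ is non-increasing in $j$. If $k$ is at least the mode, it follows that $\Pr(S_\bq=k)\ge p_*\Pr(S_\bq\ge k)$. Otherwise the same holds with the lower tail. Chebyshev's inequality gives $(4\sigma+1)p_*\ge3/4$. In either case, then,
\[
0\le\varphi\le-\ln F_\le(\bs)-\ln F_\ge(\bs)+\ln\frac43+\frac12\ln V+\frac{4\sigma}{\sqrt V}\,.
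\]
Under $\PP''$ and given $N$, the variable $F_\le(\bs)$ is the distribution function of $K$ evaluated at $K$. Hence $\PP''(F_\le(\bs)\le y)\le y$ for $y\in[0,1]$. Lemmas~\ref{lem:round} and~\ref{lem:compare} give
\[
\E\big(\ln F_\le(\bs)\big)^2\le\E''\big(\ln F_\le(\bs)\big)^2\le2\,,
\]
and likewise for $F_\ge$. Since also $\E\sigma^2=V$ and $\E Z^4\le4$, the variable $|J|$ is at most $O(\ln V)$ plus a variable with second moment $O(1)$. By the Cauchy--Schwarz inequality,
\[
\E[|J|\mathbf 1_{\mathcal E^c}]=O\Big(\PP(\mathcal E^c)\ln V+\sqrt{\PP(\mathcal E^c)}\Big)=O(V^{-1/2})\,.
\]
\end{subproof}

Adding the two contributions proves~\eqref{eq:fine}.
\end{proof}

We remark that Theorem~\ref{thm:fine} shows both bounds of Theorem~\ref{thm:bit} to be sharp for large $V$. Take $\rho=0$, $n=2k$ and $R=\lfloor ck\rfloor$, and let $k\to\infty$. Then $V=kq_0$ and $q_0\to1/(1+e^c)$. Also $W=(1-q_0)^2\Var U$, where $U$ counts the motifs of the symbol that are never read, and
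\[
\Var U=k(k-1)\Big(1-\frac2k\Big)^R+k\Big(1-\frac1k\Big)^R-k^2\Big(1-\frac1k\Big)^{2R}\sim ke^{-c}\big(1-(1+c)e^{-c}\big).
\]
Thus $W/V\to(1-(1+c)e^{-c})/(1+e^{-c})$, which takes every value in $(0,1)$ as $c$ ranges over $(0,\infty)$. Every number in $(0,1/2)$ is therefore a limit of $\Delta-\Delta_-(V)$, and neither bound can be improved by a positive constant as $V\to\infty$.

\section{Polar Codes Over the Coupon Collector Channels}
\label{sec:codes}

The recursion~\eqref{eq:table} also makes it possible to reach capacity without listing the input alphabet. We count exact arithmetic operations on real numbers and on integers of $O(m)$ bits, with $m$ as below. The design of the code is done offline and is not counted.

\begin{theorem}
\label{thm:codes}
There is an absolute constant $c$ with the following property. Let $n,k,R,\rho$ be arbitrary, let $0<\varepsilon\le1/2$, and put $m=n+\lceil\log_2(1/\varepsilon)\rceil$. For every power of two $B\ge c\,(m/\varepsilon)^5$, there is a code of length $B$ for $\CC(n,k,R,\rho)$ with rate at least $\cC-\varepsilon$ and average block error probability at most $m/B$. Encoding and decoding take $O(R+m(n+\log B))$ operations per symbol.
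\end{theorem}

The construction combines multilevel polar coding~\cite{imai,arikan,seidl}, a many-to-one labelling of the inputs~\cite[Section 6.2]{gallager} and enumerative coding~\cite{cover}. As in~\cite{sok}, a mask provides symmetry. The observation that makes the combination efficient is that, with lexicographic labels, every likelihood needed by the decoder can be read off the table~\eqref{eq:table}. We rely on the following result of Mondelli, Hassani and Urbanke, in which we have rounded their exponent $4.714$ up to $5$.

\begin{lemma}[{\cite[Theorem 2 and Remark 4]{mondelli}}]
\label{lem:polar}
There is an absolute constant $c_0$ such that, for every binary-input memoryless symmetric channel and every power of two $B$, some polar code of length $B$ has rate at most $c_0B^{-1/5}$ below capacity and block error probability at most $1/B$ under successive cancellation decoding.
\end{lemma}

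\begin{proof}[Proof of Theorem~\ref{thm:codes}]
We describe the labelling, the code and the computation of likelihoods in turn.

\begin{subproof}{Labelling}
List $\cX$ in lexicographic order as $\bx^{(0)},\dots,\bx^{(M-1)}$, and map the label $L\in\{0,\dots,2^m-1\}$ to $\bx^{(L\bmod M)}$. A uniform label induces an input law with $|MP_X(\bx)-1|\le M2^{-m}\le\varepsilon$ for all $\bx$. Its relative entropy from the uniform law is at most the $\chi^2$-divergence, hence at most $\varepsilon^2$. Let $L_1,\dots,L_m$ be the bits of $L$, most significant first. The chain rule, \eqref{eq:sym} and data processing give
\[
\sum_{i=1}^mI(L_i;Y,L_1,\dots,L_{i-1})=I(X;Y)\ge\cC-\varepsilon^2.
\]
\end{subproof}

\begin{subproof}{Code}
The $i$-th bits of the $B$ labels are obtained by adding a mask, modulo $2$, to a word of a binary code for level $i$. Suppose first that all mask bits are independent, uniform and known to the decoder. The labels are then independent and uniform, whatever the messages. If the earlier levels are known, level $i$ sees a memoryless channel whose output consists of its own mask bit, $L_1,\dots,L_{i-1}$ and $Y$. This channel is symmetric under flipping the mask bit, and its capacity is $I(L_i;Y,L_1,\dots,L_{i-1})$.

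Use the code of Lemma~\ref{lem:polar} on each level, and decode the levels in order. A union bound over the first incorrect level shows that the error probability is at most $m/B$. Some fixed choice of masks does at least as well on average over the messages. The rate is at least $\cC-\varepsilon^2-c_0mB^{-1/5}$, which is at least $\cC-\varepsilon$ for $c=(2c_0)^5$.
\end{subproof}

\begin{subproof}{Likelihoods}
For a received $\by$, let $\Sigma(L)$ be the sum of $\PP(\by|\bx^{(L'\bmod M)})$ over $0\le L'<L$. The labels with prescribed first $i$ bits form an interval. Up to a common factor, the two likelihoods needed at level $i$ are therefore differences of values of $\Sigma$. We have
\[
\Sigma(L)=\lfloor L/M\rfloor\,A_1(k)+\Sigma(L\bmod M)\,.
\]
For $L<M$, the symbol $\bx=\bx^{(L)}$ is found in $O(n)$ operations from a table of binomial coefficients~\cite{cover}. Grouping its predecessors by the first position at which they differ from it gives
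\[
\Sigma(L)=\sum_{j:\,x_j=1}\Big(\prod_{l<j}\big(a^{x_l}b^{1-x_l}\big)^{N_l}\Big)\,b^{N_j}\,A_{j+1}\Big(k-\sum_{l<j}x_l\Big),
\]
which takes $O(n)$ operations with a running product.
\end{subproof}

\smallskip
Per symbol, the table~\eqref{eq:table} costs $O(R+nk)$ operations and the likelihoods cost $O(mn)$. The $m$ polar encoders and decoders cost $O(m\log B)$~\cite{arikan}. This gives the stated total.
\end{proof}

\section{Numerical Results}
\label{sec:results}

We first compare with the exact value in the running example of~\cite{sok}, $(n,k,R,\rho)=(8,4,6,0)$. Here $G\approx2.001$, $V\approx0.604$ and $W\approx0.283$. Formula~\eqref{eq:fine} without its error term gives $4.543$ bits, and~\eqref{eq:old} gives $4.545$ bits. The agreement is closer than Theorem~\ref{thm:fine} guarantees for so small a value of $V$. At the operating point with interference used in~\cite{sok}, $(8,4,11,0.078)$, the exact sum~\eqref{eq:exact} has only $52$ terms.

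For a larger library, take $(n,k,R,\rho)=(80,40,110,0.078)$. The simulation method of~\cite{sok} would visit about $10^{23}$ symbols per sample. The sums~\eqref{eq:GV} give $G\approx18.26$ and $V\approx5.31$, and Theorem~\ref{thm:bit} places the capacity between $52.6$ and $53.5$ bits per cycle.

\section{Conclusion}
\label{sec:conclusion}

We have extended the capacity formula of Sokolovskii \textit{et al.} to every rate of uniform interference. The statistics of one motif determine the capacity to within one bit for all parameters, and those of two motifs determine it to within $O(V^{-1/2})$. The capacity can be approached with a number of arithmetic operations that is polynomial in the size of the library, so the loss caused by splitting the library is avoidable in principle. The block lengths that we guarantee are far larger than those used in practice, and we have not evaluated the codes at short lengths. We also leave open non-uniform interference, for which the symmetry behind~\eqref{eq:sym} fails, and the question of whether the exact capacity can be computed in time polynomial in $n$, $R$ and the number of digits required.

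\end{document}
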